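# Pointwise Improvement on Least Squares: At How Many Slopes Is It Possible?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection improves on least squares, in pointwise asymptotic risk, when the parameter lies in a submodel. We determine all sets on which any procedure can do so. Risk is measured by the upper limit of the normalized mean squared error, in a normal linear model with known variance and an orthogonal design whose information grows without jumps. The possible sets of strict improvement are exactly the countable unions of compact porous sets. This gives Le Cam's theorem on superefficiency a necessary and sufficient form. For one slope, the supremum of the dimensions of sets on which a fraction $\varepsilon$ of the risk can be saved is
$$1-\frac{1+o(1)}{\log 2}\sqrt{\frac{2\varepsilon}{\log(1/\varepsilon)}},\qquad \varepsilon\to0 .$$
For one slope we also find the exact saving, about 52%, beyond which the set must be countable. The characterization (up to taking subsets) and the dimension law extend to locally uniformly asymptotically normal models that have an efficient estimator.

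## 1 Introduction

Suppose that
$$Y_i=\alpha+\beta'x_i+e_i,\qquad i=1,\dots,n,$$
where $\beta\in\mathbb R^d$ and the errors are independent $N(0,\sigma^2)$ with $\sigma$ known. The design is centered and orthogonal, with $\sum x_ix_i'/\sigma^2=t_n^2I_d$. The least squares estimator is then
$$\hat\beta=\beta+Z/t_n,\qquad Z\sim N(0,I_d).$$
Throughout we assume
$$1\le t_n\to\infty,\qquad t_{n+1}/t_n\to1. \tag{1}$$
Simple linear regression is the case $d=1$.

A procedure $\delta$ is any sequence of estimators $\delta_n$ of $\beta$. Holding $\alpha$ fixed, define its risk relative to least squares by
$$\rho_n(\beta)=\frac{t_n^2}{d}E_\beta|\delta_n-\beta|^2,\qquad \rho(\beta)=\limsup_{n\to\infty}\rho_n(\beta).$$
Our negative results allow $\delta$ to know $\alpha$. Our constructions use only $\hat\beta$.

### 1.1 Pointwise and worst-case comparisons

Let $d=1$ and let $\delta_n$ be a function of $\hat\beta$. At a new point $x_0$, the estimate $\bar Y+\delta_nx_0$ of the regression function has risk $\sigma^2/n+x_0^2\rho_n(\beta)/t_n^2$.

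Yang (2004) compares rules that choose between $\hat\beta$ and $0$ under this risk, with $t_n^2$ of order $n$. In our notation, his pointwise-risk adaptivity means that $\rho_n(0)\to0$ and $\rho_n(\beta)\to1$ for $\beta\neq0$. His minimax-rate adaptivity means that $\sup_{n,\beta}\rho_n(\beta)<\infty$. BIC has the first property and AIC the second, and he proves that no selection rule has both.

### 1.2 The question

AIC nevertheless makes a pointwise gain. It has $\rho(0)=E Z^2 1_{\{Z^2>2\}}\approx0.57$, and $\rho=1$ elsewhere. Thus both criteria beat least squares at one slope, chosen in advance by the statistician.

At how many slopes could this be done? We ask which sets can play the part of the null model, and how their size limits the gain. The answer bounds the pointwise benefit of every method, whether it selects, averages or shrinks.

Section 2 reviews earlier work. Section 3 characterizes the possible sets, and Section 4 relates their size to the gain. Section 5 treats other parametric models, and Section 6 concludes.

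## 2 Existing results and a motivating example

### 2.1 What is known?

Le Cam (1953) showed that superefficiency is confined to a set of Lebesgue measure zero. See Bahadur (1964), van der Vaart (1997), and the information-theoretic version of Barron and Hengartner (1998). Le Cam also gave an uncountable example, whereas Vovk (2009) obtained countability under a different definition of superefficiency. The worst-case cost of superefficiency at a given submodel is studied by Yang (2004, 2005) and Leeb and Pötscher (2008).

The closest quantitative result that we know is due to Wu and Verdú (2011). They bound the information dimension of a prior by the upper limit of its normalized Bayes risk in Gaussian noise. Along that route, a gain $\varepsilon$ forces a loss of $\varepsilon$ in dimension. We will see that for $d=1$ the true loss is of much larger order. To our knowledge, neither this loss nor the class of possible sets has been determined before.

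### 2.2 Two null sets

Let $V_1$ be a countable union of symmetric Cantor sets whose dimensions tend to one. Let $V_2$ consist of the sums $\sum\omega_i2^{-i}$ with $\omega_i\in\{0,1\}$, where $\omega_i=0$ unless $j!<i\le j!+j$ for some $j\ge3$.

Both sets have measure zero. The first has dimension one, and the second is compact with dimension zero. Yet least squares can be beaten at every point of $V_1$, and no procedure beats it at every point of $V_2$. So neither measure nor dimension decides where improvement is possible.

## 3 Where can least squares be beaten?

### 3.1 A characterization

**Definition 1.** A set $E\subset\mathbb R^d$ is *porous* if there is $\kappa>0$ such that every ball, of any radius $r$, contains a ball of radius $\kappa r$ disjoint from $E$.

For compact $E$ it suffices to check small balls centered in $E$, at the cost of reducing $\kappa$.

**Theorem 1.** *Assume (1). A set $S\subset\mathbb R^d$ equals $\{\beta:\rho(\beta)<1\}$ for some procedure if and only if it is a countable union of compact porous sets. In that case, for any $\eta>0$, the procedure can be chosen so that $\rho_n(\beta)\to1$ for all $\beta\notin S$ and $\sup_{n,\beta}\rho_n(\beta)\le1+\eta$.*

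**Remarks.**

1. Requiring near minimaxity, and no pointwise loss anywhere, does not reduce the class of possible sets. The conflict found by Yang restricts only the size of the gain.
2. Symmetric Cantor sets are porous, which settles $V_1$. Every nonempty relatively open part of $V_2$ contains arbitrarily long arithmetic progressions, so it is not porous. By Baire's theorem, countably many compact porous sets cannot cover $V_2$.

### 3.2 Tools

Write $\phi$ for the standard normal density and $\hat F(\omega)=\int F(x)e^{-i\omega'x}dx$. The *spectrum* of $F$ is the support of $\hat F$.

Consider estimating $\theta$ from $\theta+Z$. For bounded Lipschitz $g$, the identity of Stein (1981) is
$$E|Z+g(\theta+Z)|^2=d+E\,(2\operatorname{div}g+|g|^2)(\theta+Z). \tag{2}$$
For a prior $G$, with $m=G*\phi$, the identity of Brown (1971) gives the Bayes risk as
$$b(G)=d-\int|\nabla m|^2/m. \tag{3}$$
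On priors supported in a fixed ball, $b$ is weakly continuous, by dominated convergence in the formula for the posterior mean. Widely spread smooth priors of compact support have $b(G)$ arbitrarily close to $d$. Hence so do some finitely supported priors.

By sufficiency of $\hat\beta$,
$$\rho_n\le c\text{ on }E\quad\Longrightarrow\quad b(G)\le dc\text{ for every prior }G\text{ on }t_nE. \tag{4}$$
The sets $\{\rho_n\le c\}$ are closed, by Fatou's lemma. We use (1) as follows: given $0<u<u'$ and $N$, for every sufficiently small $r>0$ there is $n\ge N$ with $t_nr\in[u,u']$.

**Definition 2.** An *$(\varepsilon,B)$-correction* for $A\subset\mathbb R^d$ is a map $g$, with supremum norm and Lipschitz constant at most $B$, for which (2) is at most $d(1-\varepsilon)$ at every $\theta\in A$.

Suppose that $E$ is compact and each $t_nE$ has an $(\varepsilon,B)$-correction $g_n$. Put
$$\tilde g_n(x)=g_n(x)\min\{1,(2-t_n^{-1/2}\operatorname{dist}(x,t_nE))_+\},\qquad \delta_n=\hat\beta+\tilde g_n(t_n\hat\beta)/t_n. \tag{5}$$
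If $\beta\in E$, the cutoff equals one with probability tending to one, so $\rho(\beta)\le1-\varepsilon$. If $\beta\notin E$, then $\tilde g_n(t_n\hat\beta)\to0$ in mean square, so $\rho_n(\beta)\to1$.

### 3.3 Proof of Theorem 1

*Necessity.* The set $\{\rho<1\}$ is the union of the compact sets
$$E_N=\{\beta:|\beta|\le N,\ \rho_n(\beta)\le1-1/N\text{ for all }n\ge N\}.$$
Choose a prior on finitely many points $\theta_i$, with $|\theta_i|\le R$, whose Bayes risk exceeds $d(1-1/N)$. For some $\kappa>0$, this inequality survives moving each atom by at most $\kappa$.

For small $r$, choose $n\ge N$ with $t_nr\in[R+\kappa,2(R+\kappa)]$. For any $x$, the balls with centers $x+\theta_i/t_n$ and radius $\kappa/t_n$ lie in the ball of radius $r$ about $x$. By (4), one of them misses $E_N$. Thus $E_N$ is porous.

*Corrections for a porous set.* Let $A$ be porous with constant $\kappa$. For $j\in\mathbb Z^d$ choose $z_j$ with $|z_j-j|\le1$ and $\operatorname{dist}(z_j,A)\ge\kappa$.

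Take a nonnegative Schwartz function $\psi$ with integral one and spectrum in the unit ball. Poisson summation gives $\sum_j\psi(x-j)=1$. For $R$ large, depending only on $\kappa$ and $d$,
$$\sum_jR^d\psi(R(\theta-z_j))\le CR^{-1}\sum_j|\theta-z_j|^{-d-1}\le\tfrac12,\qquad\theta\in A.$$

Let $u_j(x)=R^d\psi(R(x+j-z_j))-\psi(x)$. The functions $e^{|\omega|^2/2}\hat u_j(\omega)$ are smooth, vanish at zero, and are supported in a fixed ball. Their derivatives are bounded uniformly in $j$. Taylor's formula and a smooth cutoff express them as $i\omega'\hat H_j(\omega)$, where the vector fields $H_j$ form a bounded family in the Schwartz space. We may take $H_j$ real, and $(\operatorname{div}H_j)*\phi=u_j$.

The field $H(x)=\sum_jH_j(x-j)$ is bounded and Lipschitz, and $E\operatorname{div}H(\theta+Z)\le-1/2$ on $A$. By (2), the risk for $g=\lambda H$ is at most $d-\lambda+C\lambda^2$ on $A$. A small $\lambda$ gives an $(\varepsilon,B)$-correction, with constants depending only on $\kappa$ and $d$.

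*Sufficiency.* Let $S=\bigcup E_k$ with each $E_k$ compact and porous, and assume $\eta\le1$. Dilation preserves the porosity constant, so (5) provides maps $\tilde g_{k,n}$ with constants $(\varepsilon_k,B_k)$. Choose $\lambda_k\in(0,1]$ decreasing so fast that
$$\sum_k\lambda_kB_k\le\eta/3,\qquad\sum_{j>k}\lambda_jB_j\le\lambda_k\varepsilon_k/4\quad\text{for all }k.$$
Set $\delta_n=\hat\beta+\sum_k\lambda_k\tilde g_{k,n}(t_n\hat\beta)/t_n$. Then $\rho_n\le(1+\eta/3)^2\le1+\eta$ everywhere, and $\rho_n\to1$ off $S$.

For $\beta\in S$, let $k$ be the first index with $\beta\in E_k$. The terms with $j<k$ vanish in the limit. Minkowski's inequality therefore gives
$$\sqrt{\rho(\beta)}\le1-\lambda_k+\lambda_k\sqrt{1-\varepsilon_k}+\lambda_k\varepsilon_k/4<1.\qquad\blacksquare$$

## 4 How large can the set be for a given gain?

In this section $d=1$.

### 4.1 Small gains

Let $D(\varepsilon)$ be the supremum, over all procedures, of $\dim\{\beta:\rho(\beta)\le1-\varepsilon\}$.

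**Theorem 2.** *Assume (1) and $d=1$. For both Hausdorff and packing dimension,*
$$1-D(\varepsilon)\sim\frac1{\log2}\sqrt{\frac{2\varepsilon}{\log(1/\varepsilon)}}\qquad(\varepsilon\to0). \tag{6}$$
*This remains true if, for a fixed $\eta_0>0$, procedures must satisfy $\rho\le1$ everywhere and $\sup_{n,\beta}\rho_n(\beta)\le1+\eta_0$.*

The proof uses the quantities
$$\Omega=\sqrt{\tfrac12\log(1/\varepsilon)},\qquad p=\frac{2\pi}\Omega,\qquad L=\frac{2\pi}{\sqrt\varepsilon},\qquad\gamma=\frac pL=\sqrt{\frac{2\varepsilon}{\log(1/\varepsilon)}}.$$

**Remarks.**

1. At unit noise, the longest interval on which the gain $\varepsilon$ is possible has length about $L$ (Levit (1980), Bickel (1981)). We use the squared-sine prior and the tangent rule from that problem.
2. The main point is that a gap of length about $p$ is necessary and sufficient to separate two such intervals statistically, although $p\to0$ while the noise stays fixed. Roughly, every piece of the set must therefore lose a fraction $\gamma$ of its length. Cutting it in the middle is best, and this produces the factor $\log2$.

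Fix $\eta\in(0,1/10)$. Constants $c,C$ below may depend on $\eta$ and on the integer $k$ of Lemma 3, but not on $\varepsilon$.

### 4.2 Gaps longer than $p$ suffice

**Lemma 1.** *Let $\varepsilon$ be small enough, and let $(z_j)_{j\in\mathbb Z}$ satisfy $1\le z_{j+1}-z_j\le(1-\eta)L$. Then*
$$A=\{\theta:|\theta-z_j|\ge(1+\eta)p/2\text{ for all }j\}$$
*has an $(\varepsilon,\varepsilon^{1/4})$-correction.*

**Proof.** We first build a band-limited function with positive integral that is negative outside a gap. It is a modification of a classical extremal function; see Logan (1983).

The function $\cos(\pi x)/(1-4x^2)$ has Fourier transform proportional to $\cos(\omega/2)1_{\{|\omega|\le\pi\}}$. If $\psi$ denotes its square, Plancherel's identity gives $\int x^2\psi=\frac14\int\psi$. With $x_*=(1+\eta/2)/2$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, put
$$F_0(x)=(x_*^2-x^2)\psi(x)\operatorname{sinc}^2(\tau x)-\tau\Big\{\operatorname{sinc}^4\frac x2+\operatorname{sinc}^4\frac{x-1}2\Big\}.$$
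For small fixed $\tau>0$ its integral is positive, and we normalize it to one. Its spectrum lies in $|\omega|\le2\pi(1+\tau)$. Also $|F_0(x)|\le C(1+|x|)^{-4}$ everywhere, and $F_0(x)\le-c(1+|x|)^{-4}$ for $|x|\ge x_*$.

Let $p'=(1+\eta/3)p$ and $F(x)=F_0(x/p')/p'$. If $\tau$ is small, $F$ has spectrum in $|\omega|\le\Omega'=(1-\eta/4)\Omega$. Moreover,
$$F(x)\le-cp^3(1+|x|)^{-4}\qquad\text{for }|x|\ge(1+\eta)p/2. \tag{7}$$

Let $\hat K$ be $e^{\omega^2/2}$ times a smooth even cutoff, equal to one on $|\omega|\le\Omega'$ and to zero on $|\omega|\ge\Omega'+1$. Integration by parts gives $|K(x)|\le C\Omega^5e^{(\Omega'+1)^2/2}(1+|x|)^{-4}$. Define
$$f=K*F,\qquad r(x)=\int_{-\infty}^xf-1_{\{x\ge0\}}.$$
Then $f*\phi=F$ and $\int f=1$. With $M=\varepsilon^{-1/4+\eta/10}$ and $\varepsilon$ small,
$$|f(x)|\le M(1+|x|)^{-4},\qquad|r(x)|\le M(1+|x|)^{-3}.$$

Put $a=(1+\eta)\sqrt\varepsilon$. On $[z_j,z_{j+1})$, whose midpoint we call $y_j$, let
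$$g_0(x)=-a\tan\{a(x-y_j)/2\}.$$
The argument is at most $(1-\eta^2)\pi/2$ in absolute value. Thus $|g_0|\le C\sqrt\varepsilon$. Between the points $z_j$ we have $|g_0'|\le C\varepsilon$ and $2g_0'+g_0^2=-a^2$. At $z_j$ there is an upward jump $s_j\in(0,C\sqrt\varepsilon]$.

Now set
$$g=g_0+g_1,\qquad g_1(x)=\sum_js_jr(x-z_j).$$
The jumps cancel, and $g'=g_0'+\sum_js_jf(\cdot-z_j)$ almost everywhere. Both $|g|$ and $|g'|$ are at most $C\sqrt\varepsilon M\le\varepsilon^{1/4}$.

Since $\sum_j(1+|x-z_j|)^{-2}\le C$, the Cauchy–Schwarz inequality gives
$$g_1(x)^2\le C\sqrt\varepsilon M^2\sum_js_j(1+|x-z_j|)^{-4},\qquad\sqrt\varepsilon M^2=\varepsilon^{\eta/5}.$$
Convolution with $\phi$ changes this bound only by a constant factor. Also $g^2\le g_0^2+\eta\varepsilon+Cg_1^2$. By (7), for $\theta\in A$,
$$E(2g'+g^2)(\theta+Z)\le-a^2+\eta\varepsilon+(C\varepsilon^{\eta/5}-2cp^3)\sum_js_j(1+|\theta-z_j|)^{-4}.$$
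Since $\varepsilon^{\eta/5}=o(p^3)$, this is at most $-\varepsilon$ for small $\varepsilon$. $\blacksquare$

### 4.3 Shorter gaps do not suffice

The converse must handle sets of measure zero, which have gaps of arbitrarily small lengths. We need a positive quadrature rule on such a set. The next proof combines a lattice-shifting idea, used for trigonometric polynomials by Babenko (1984), with the Neumann series method of irregular sampling (Feichtinger and Gröchenig (1992)).

**Lemma 2.** *There is $q_0=q_0(\eta)\in(0,1]$ with the following property. Let $u>0$, let $A\subset\mathbb R$ be closed, and let $H$ be a Borel set of measure at most $(1-\eta)u$. Suppose every point outside $H$ is within $q_0u$ of $A$. Then there is a positive measure $\mu$ on $A$ such that*
$$\int F\,d\mu=\int F\,dx$$
*for all Schwartz $F$ with spectrum in $|\omega|\le2\pi/u$. Moreover, $\mu(J)\le6|J|/\eta$ for every interval with $|J|\ge u$.*

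**Proof.** By scaling, take $u=1$. The set $U=\mathbb R\setminus(H+\mathbb Z)$ is periodic, and $v=|U\cap[0,1)|\ge\eta$.

Suppose $\Phi$ is integrable with spectrum in $|\omega|\le2\pi l$, where $l$ is a positive integer. Its periodization is a trigonometric polynomial of degree less than $l$. Consequently
$$\int\Phi\chi=\int\Phi \tag{8}$$
for every bounded 1-periodic $\chi$ with mean one whose Fourier coefficients vanish for $0<|j|<l$.

For $l=1$ we can use $\chi=1_U/v$. For $l=3$ there is such a real $\chi$, supported in $U$, with $|\chi|\le C$. To obtain it, multiply $1_U$ by a trigonometric polynomial of degree two and solve the five linear equations. Their Gram matrix has least eigenvalue at least $c(\eta)>0$. Indeed, by compactness, all polynomials of degree two and unit norm exceed a fixed positive constant in modulus outside a set of measure $\eta/2$. Fix this $\chi$.

Let $T:U\to A$ be a Borel nearest-point map. Let $K$ be a real even Schwartz function with $\hat K=1$ on $[-2\pi,2\pi]$ and spectrum in $[-4\pi,4\pi]$. For $h\in L^\infty(U)$, write $T_*h$ for the image of the measure $h\,dx$ under $T$, and define
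$$Sh=\chi\cdot\{K*(T_*h-h)\}.$$
Since $|Ty-y|\le q_0$, we have $\|Sh\|_\infty\le2q_0\|\chi\|_\infty\|K'\|_1\|h\|_\infty$. Choose $q_0$ so that $\|S\|\le1/2$. The Neumann series then solves $h+Sh=1_U/v$, with $0\le h\le2/v$.

Let $F$ be as in the statement. The product $F\cdot\{K*(T_*h-h)\}$ is integrable with spectrum in $[-6\pi,6\pi]$. Using (8) and then $K*F=F$, we obtain
$$\int F\,Sh=\int F\,d(T_*h)-\int Fh.$$
Thus $\mu=T_*h$ satisfies $\int F\,d\mu=\int_UF/v=\int F$. Finally, $\mu(J)\le(2/\eta)(|J|+2)$. $\blacksquare$

Put $q=q_0/3$ and $W=\varepsilon^{-\eta/4}$. A *gap* of a compact set is a bounded component of its complement. Call a gap *large* if its length exceeds $qp$. Divide the large gaps into *clusters* by joining consecutive ones whose distance is less than $5W$.

**Lemma 3.** *Fix an integer $k$ and let $\varepsilon$ be small enough. Let $A$ be compact with diameter $\ell\in[(1+\eta)L,(1+2\eta)L]$. Suppose $A$ has at most $k$ large gaps, and that the gaps in each cluster have total length at most $(1-2\eta)p$. Then some prior on $A$ has Bayes risk greater than $1-\varepsilon$.*

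**Proof.** Translate $A$ so that its convex hull is $[0,\ell]$, and number the clusters $j=1,2,\dots$.

*The prior.* Let $A_0$ be the union of $A$, the exterior of $[0,\ell]$, and all the large gaps. Let $A_j$ be $A_0$ with the gaps of cluster $j$ removed.

Apply Lemma 2 to $A_0$ with $u=p/3$ and $H=\emptyset$. Apply it to $A_j$ with $u=(1-\eta)p$ and $H$ the union of the gaps in cluster $j$. We obtain measures $\mu_j$, with bounded mass on unit intervals, that are exact up to the frequencies
$$\Omega_0=3\Omega,\qquad\Omega_j=\Omega/(1-\eta)\quad(j\ge1).$$

For $j\ge1$, take a smooth $w_j$ with values in $[0,1]$ and $|w_j^{(i)}|\le C_iW^{-i}$. Let it equal one on the convex hull of cluster $j$ and vanish at distance $2W$ or more from that hull. These functions have disjoint supports. Put $w_0=1-\sum_{j\ge1}w_j$ and $v(\theta)=\sin^2(\pi\theta/\ell)$. Then
$$G=1_{[0,\ell]}\,v\sum_{j\ge0}w_j\mu_j$$
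is a finite positive measure on $A$. Let $m=G*\phi$. By (3), it suffices to show that $\int m'^2/m<\varepsilon\int m$.

*Quadrature errors.* Let $P$ be a fixed polynomial. Split $P\phi$ using a smooth frequency cutoff that equals one on $|\omega|\le\Omega_j-1$ and vanishes on $|\omega|\ge\Omega_j$. All translates of the low-frequency part are integrated exactly by $\mu_j$. The other part is bounded at $y$ by $C\Omega^Ce^{-(\Omega_j-1)^2/2}/(1+y^2)$. Hence, uniformly in $x$,
$$\Big|\int(P\phi)(\theta-x)\,\{\mu_j(d\theta)-d\theta\}\Big|\le\begin{cases}\varepsilon,&j=0,\\ \varepsilon^{1/4+\eta/4},&j\ge1.\end{cases} \tag{9}$$

*The interior.* Let $x\in[W,\ell-W]$. Then $v(x)\ge cW^2/\ell^2$, and for $|\theta-x|\le W/2$ we have $|(vw_j)^{(i)}(\theta)|\le C_iv(x)W^{-i}$.

Expand $vw_j$ about $x$, with a remainder of fixed order $R$ such that $W^{-R}\le\varepsilon$. Apply (9) to each term. The region $|\theta-x|>W/2$ contributes $O(e^{-W^2/9})$. Summing over $j$ gives
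$$m^{(i)}(x)=(v*\phi)^{(i)}(x)+O(v(x)\zeta(x)),\qquad i=0,1.$$
Here $\zeta=\varepsilon^{1/4+\eta/4}$ within $3W$ of the hull of a cluster, a set of measure $O(W)$, and $\zeta=\varepsilon$ elsewhere.

Now $(v*\phi)(x)=\frac12-\frac12e^{-2\pi^2/\ell^2}\cos(2\pi x/\ell)$. So $m=(1+o(1))v$ and $|m'|\le|v'|+Cv\zeta$, uniformly on $[W,\ell-W]$. Also
$$\int_0^\ell\frac{v'^2}v=\frac{2\pi^2}\ell,\qquad\int_0^\ell v\zeta^2\le CW\varepsilon^{1/2+\eta/2}+\ell\varepsilon^2=o(1/\ell).$$
The interior therefore contributes at most $(1+o(1))2\pi^2/\ell$ to $\int m'^2/m$. It also shows that $\int m\ge(1-o(1))\ell/2$.

*The ends.* By the Cauchy–Schwarz inequality,
$$m'(x)^2/m(x)\le\int(x-\theta)^2\phi(x-\theta)\,G(d\theta).$$
The $G$-mass within $2W$ of the endpoints is $O(W^3/\ell^2)$. Thus the integral over $x\notin[W,\ell-W]$ is $O(W^3/\ell^2+\ell e^{-W^2/4})=o(1/\ell)$.

Altogether,
$$\frac{\int m'^2/m}{\int m}\le(1+o(1))\frac{4\pi^2}{\ell^2}\le\frac{(1+o(1))\varepsilon}{(1+\eta)^2}<\varepsilon.\qquad\blacksquare$$

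### 4.4 Proof of Theorem 2

*Attainment.* Let $E$ be the Cantor set obtained by repeatedly removing the middle fraction $\gamma'=(1+5\eta)\gamma$ of an interval. Its Hausdorff and packing dimensions both equal
$$\frac{\log2}{\log\{2/(1-\gamma')\}}=1-(1+o(1))\frac{\gamma'}{\log2}.$$

For any $t>0$, stop the construction of $tE$ at the first generation whose intervals have length at most $(1-2\eta)L$. The gaps between these intervals have length at least $\gamma'(1-2\eta)L\ge(1+\eta)p$.

Among the points at distance at least $(1+\eta)p/2$ from $tE$, choose a maximal 1-separated subset $(z_j)$. Its spacings are at most $(1-2\eta)L+(1+\eta)p+2\le(1-\eta)L$. Lemma 1 gives an $(\varepsilon,\varepsilon^{1/4})$-correction for $tE$.

The procedure (5) then has $\rho\le1-\varepsilon$ on $E$ and $\rho=1$ elsewhere. It also satisfies $\rho_n\le(1+\varepsilon^{1/4})^2$ everywhere.

*Converse.* Let $E$ be compact, with $\rho_n\le1-\varepsilon$ on $E$ for all $n\ge N$. We show that its upper box dimension is at most $s=1-\Delta$, where $\Delta=(1-5\eta)\gamma/\log2$. Fix $k$ with $kq/2>2\log(k+1)$.

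Let $J$ be a sufficiently short nondegenerate interval with endpoints in $E$. Choose $n\ge N$ with $t_n|J|\in[(1+\eta)L,(1+2\eta)L]$. By (4), a hypothesis of Lemma 3 fails for $t_n(E\cap J)$. We can therefore delete gaps from $J$ in one of two ways. In each case, write $y_i$ for the lengths of the remaining closed intervals, divided by $|J|$.

- If there are more than $k$ large gaps, delete $k$ of them. This leaves $k+1$ intervals with $\sum y_i\le1-kq\gamma/2$.
- Otherwise, delete the gaps of a cluster of total length greater than $(1-2\eta)p$. This leaves at most $k+1$ intervals with $\sum y_i\le1-(1-4\eta)\gamma$. All but the two outer ones have $y_i\le5W/L=o(1)$.

To bound $\sum y_i^s$ from above, we may enlarge an outer $y_i$ until the bound on $\sum y_i$ is an equality. Then $\sum y_i\log(1/y_i)$ is at most $\log(k+1)+o(1)$ in the first case, and at most $\log2+o(1)$ in the second. Uniformly on $[0,1]$,
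$$y^{1-\Delta}\le y+\Delta y\log(1/y)+C\Delta^2.$$
The choices of $k$ and $\Delta$ now give, in both cases and for small $\varepsilon$,
$$\sum_iy_i^s\le1,\qquad\max_iy_i\le\lambda:=1-\gamma/2. \tag{10}$$

Cover $E$ by finitely many short intervals with endpoints in $E$, allowing single points. Repeat the subdivision on every nondegenerate interval produced. Among the intervals with length in $(\lambda^{i+1},\lambda^i]$, none is a descendant of another. By (10), there are $O(\lambda^{-is})$ of them.

For fixed $\varepsilon$, there are thus $O(r^{-s})$ intervals longer than $r$, each with at most $k+1$ children. So $E$ is covered by $O(r^{-s})$ intervals of length at most $r$, as required.

Finally, $\{\rho\le1-\varepsilon\}$ lies in a countable union of such compact sets, with $(1-\eta)\varepsilon$ in place of $\varepsilon$. Its packing dimension, and hence its Hausdorff dimension, is at most the supremum of their upper box dimensions. Letting $\varepsilon\to0$ and then $\eta\to0$ in both halves proves (6). $\blacksquare$

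### 4.5 Large gains

Let $b_2(a)$ be the Bayes risk of the uniform prior on $\{-a,a\}$. The Bayes rule $a\tanh(ax)$ has the same risk at both points (see Casella and Strawderman (1981)), so
$$b_2(a)=a^2E\{1-\tanh(a^2+aZ)\}^2.$$
This function is continuous and vanishes at zero and at infinity. Put $c_0=\max_ab_2(a)$. Numerically $c_0\approx0.48$, a value not used in the proof.

**Theorem 3.** *Assume (1) and $d=1$.*

1. *For every procedure, $\{\rho<c_0\}$ is countable.*
2. *For every countable set, some procedure has $\rho=0$ on it.*
3. *Some procedure has $\rho\le c_0$ on an uncountable compact set.*

**Proof.** For part 1, suppose $\rho_n\le c<c_0$ on $E$ for all $n\ge N$. If two points of $E$ are at a sufficiently small distance $r$, then (1) gives $n\ge N$ with $b_2(t_nr/2)>c$. This contradicts (4). Hence $E$ is countable, and countably many such sets cover $\{\rho<c_0\}$.

For part 2 we use Hodges' construction. List the points as $\beta_1,\beta_2,\dots$. At time $n$, keep an initial segment of the list whose points are more than $2t_n^{-1/2}$ apart, so that every point is eventually kept. Replace $\hat\beta$ by a kept point if it lies within $t_n^{-1/2}$ of one. At a kept point, the normalized error is at most $2|Z|1_{\{|Z|>\sqrt{t_n}\}}$.

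For part 3, let $a_j=1/j!$ and $E=\{\sum_{j\ge3}\pm a_j\}$. For large $t=t_n$, choose $j$ with
$$(a_{j-1}a_j)^{-1/2}\le t<(a_ja_{j+1})^{-1/2}.$$
Then $ta_{j-1}\to\infty$ and $ta_{j+1}\to0$. The partial sums through index $j-1$ are at least $a_{j-1}$ apart. Let $y$ be the one nearest to $\hat\beta$, and put
$$\delta_n=y+a_j\tanh\{t^2a_j(\hat\beta-y)\}.$$

Suppose first that the true slope is a partial sum through index $j$. A wrong choice of $y$ requires $|Z|\ge ta_{j-1}/4\ge ta_j$, and then the normalized error is at most $4|Z|$. With the correct $y$, the rule is the two-point rule, whose normalized error is at most $C(1+|Z|)$ uniformly in $ta_j$. So the normalized risk is at most $c_0+o(1)$.

Every point of $E$ is within $2a_{j+1}=o(1/t)$ of such a partial sum. By the bound $C(1+|Z|)$, this shift changes the normalized risk by $o(1)$. $\blacksquare$

## 5 Do the results depend on normality?

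Consider experiments $P_{n,\theta}$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$. Let $t_n$ satisfy (1), and let $I(\theta)$ be continuous and positive definite. Redefine
$$\rho_n(\theta)=d^{-1}t_n^2E_\theta(\delta_n-\theta)'I(\theta)(\delta_n-\theta).$$

**Assumption 1.** Whenever $\theta_n\to\theta\in\Theta$, there are $\xi_n\Rightarrow N(0,I(\theta))$ under $P_{n,\theta_n}$ such that, for all $h_n\to h$,
$$\log\frac{dP_{n,\theta_n+h_n/t_n}}{dP_{n,\theta_n}}=h'\xi_n-\tfrac12h'I(\theta)h+o_P(1).$$

**Assumption 2.** There is an estimator $T_n$ such that, at every $\theta$, $t_n(T_n-\theta)\Rightarrow N(0,I(\theta)^{-1})$ with convergence of second moments.

For example, both assumptions hold for regular exponential families in the mean parametrization.

**Proposition 1.** *Under Assumptions 1 and 2, a set $S\subset\Theta$ is contained in $\{\rho<1\}$ for some procedure if and only if countably many compact porous sets cover it. The procedure can be chosen with $\rho\le1$ everywhere. If $d=1$, then (6) holds.*

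**Proof.** Let $E$ have compact closure in $\Theta$, with $\rho_n\le c$ on $E$ for all large $n$. Fix $R$ and $c'>c$. We claim that, for large $n$ and all $\theta\in\bar E$, every prior on
$$\{h:|h|\le R\}\cap t_nI(\theta)^{1/2}(\bar E-\theta)$$
has $b(G)\le dc'$.

Otherwise, along a subsequence, the offending points $\theta_n$ converge to some $\theta$, and the priors converge weakly to some $G$ with $b(G)\ge dc'$. Some prior on finitely many points of the support of $G$ then has Bayes risk above $dc$. Each of these points is a limit of points of $t_nI(\theta)^{1/2}(E-\theta_n)$.

By Assumption 1, the corresponding finite experiments converge to the normal location experiment. The Hájek–Le Cam theorem states that the lower limit of the maximal risks is then at least the minimax risk of the limit experiment (Le Cam (1986, Chapter 7)). This contradicts $\rho_n\le c$ and proves the claim.

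The negative halves of Theorems 1 and 2 used (4) only for priors of bounded diameter. They therefore apply to $\bar E$, with the local scaling $t_nI(\theta)^{1/2}$ and an arbitrarily small reduction of the gain.

For the constructions, fix $\theta_0$ and a compact porous set $E\subset\Theta$. Invertible linear maps preserve porosity, so the sets $t_nI(\theta_0)^{1/2}E$ have $(\varepsilon,B)$-corrections. Apply (5) to $I(\theta_0)^{1/2}T_n$ and transform back.

The corrections are uniformly bounded and Lipschitz. By Assumption 2, the risk at a fixed $\theta$ differs by $o(1)$ from its value for exactly normal $T_n$. By continuity of $I$, that value differs arbitrarily little from the one in Definition 2 when $\theta$ is close to $\theta_0$. Thus any gain below $\varepsilon$ is obtained on the part of $E$ in a small closed neighborhood of $\theta_0$.

Divide each compact porous set into finitely many such parts, and combine the corrections as in Section 3.3. For (6), place a small copy of the Cantor set near $\theta_0$. $\blacksquare$

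## 6 Summary and concluding remarks

Under our assumptions, a pointwise advantage over least squares is possible exactly on sets built from countably many compact pieces that have holes at every location and scale. Submodels are the simplest such sets.

For one slope, a saving greater than $1-c_0$ occurs only on a countable set. On such a set, selection among point null models already removes the whole asymptotic risk of estimating the slope. Smaller savings can be spread over uncountable sets. Theorem 2 gives the limit on their dimension as the saving tends to zero, and symmetric Cantor sets attain it to first order.

The results concern the upper limit of the risk, that is, gains that hold at all sufficiently large sample sizes. They do not cover gains along subsequences. We have not determined $D(\varepsilon)$ for fixed $\varepsilon<1-c_0$, or the analogue of (6) for $d\ge2$.
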